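# A FOURTH-POWER LAW FOR THE CONCENTRATION OF MISSPECIFIED POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider i.i.d. observations with law $Q$ and a possibly misspecified model whose log-likelihood ratios are bounded and have polynomial bracketing numbers. Nothing is assumed about differentiability, curvature, or uniqueness of the Kullback-Leibler minimizer. For every prior, the posterior concentrates around a data-dependent point at the rate $n^{-1/4}(\log n)^{5/4}$, in the centered $L^4(Q)$ distance between log-densities. Under a prior mass condition, this point can be taken to be the maximum likelihood estimate. The exponent $1/4$ is optimal, and $L^4$ cannot be replaced by $L^p$ for any $p>4$. For bounded two-regime models with a nondegenerate jump, such as change-plane regression, and priors comparable to Lebesgue measure, we remove the logarithm. The posterior of the boundary then has width of exact order $1/n$, even when the maximum likelihood estimate converges at the rate $n^{-1/3}$ or does not converge.

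## 1. Introduction

Consider independent observations $x_1,x_2,\dots$ with common law $Q$ on a measurable space $\mathcal X$, a model $\{h_\sigma,\sigma\in\Theta\}$ of positive densities with respect to a $\sigma$-finite measure $\nu$ that dominates $Q$, and a prior $\pi$. The law $Q$ need not belong to the model. One may ask where the posterior goes, and also how tightly it gathers around the maximum likelihood estimate $\theta_n$.

Berk (1966) gave conditions under which it goes to the set of Kullback-Leibler minimizers. Abraham and Cadre (2008) addressed the second question, which governs the sensitivity of Bayes decisions to the loss and to the prior (Abraham and Cadre, 2004). They obtained a radius of order $\sqrt{\log n/n}$ for twice differentiable models with a unique interior minimizer and a positive definite Hessian. See also Kleijn and van der Vaart (2012).

General contraction theorems, such as those of Kleijn and van der Vaart (2006), bound the distance to the minimizers. Outside the regular case, this distance can be a poor guide to the spread of the posterior. With several minimizers, $\theta_n$ need not converge (Berk, 1966; Nagayasu and Watanabe, 2020). When a discontinuous model is fitted to a smooth truth, $\theta_n$ typically converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990; Bühlmann and Yu, 2002; Banerjee and McKeague, 2007; Chernoyarov et al., 2015). Under correct specification the rate is $1/n$ (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Jun et al. (2015) find limit laws for quasi-posterior means in cube-root problems, and Ohnishi and Li (2026) study the posterior of a smoothed change-plane model.

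The closest general result that we know is due to Caponnetto and Rakhlin (2006). They show that the $L^2$ diameter of the set of almost-minimizers of an empirical risk over a Donsker class tends to zero. They obtain a power rate under entropy and strong approximation assumptions. Kur et al. (2023) treat least squares over convex classes.

In this paper we find the optimal exponent, and the strongest $L^p$ norm in which it holds. Suppose that the log-likelihood ratios are bounded and have polynomial bracketing numbers. Then, uniformly over all $\sigma$ whose log-likelihood is within $O(\log n)$ of the maximum,

$$\text{the fourth central moment of }\ \log\frac{h_\sigma}{h_{\theta_n}}\ \text{ under }Q\ \text{ is }\ O_P\Big(\frac{(\log n)^5}{n}\Big).$$

In a regular model it is the second moment that is of order $1/n$, up to logarithms. Misspecification can destroy that property, but the fourth moment keeps this order. For a smooth parameter the bound gives a width $n^{-1/4}$, which is attained. For the location of a jump all moments are comparable, so it gives $1/n$ up to logarithms, as if the model were correct. We do not claim that the power of $\log n$ is optimal.

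The proof moves the sample along a subgradient of a convex function that is Lipschitz in $L^2$ and strongly convex in $L^4$. The perturbation is a discrete analogue of the argument behind Jensen's lemma (Crandall et al., 1992, Lemma A.3), and is related to the isolation lemma of Mulmuley et al. (1987). The convex function is built from entropy by the trace method of interpolation theory (Lions and Peetre, 1964). Lemma 4 adapts an idea from private data analysis (McSherry and Talwar, 2007; Dwork et al., 2015). In dimension one, Theorem 3 is akin to the localization found by Golosov (1984).

Section 2 contains the notations and the hypotheses. In Section 3 we prove the fourth-power law and its optimality. In Section 4 we obtain the exact rate in two-regime models and apply it to Bayes decisions.

## 2. Notations and hypotheses

The set $\Theta$ is a measurable space and $(\sigma,x)\mapsto h_\sigma(x)$ is measurable. We write $Q(g)=\int g\,dQ$, and $\|g\|_p$ for the norm of $L^p(Q)$. On Euclidean spaces, $\|\cdot\|$ is the maximum norm. Let $f_\sigma=-\log h_\sigma$. For $x\in\mathcal X^n$, put
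$$L_x(\sigma)=\sum_{i=1}^n f_\sigma(x_i),$$
and write $L_n$ when $x$ is the observed sample. The posterior $\pi_n(d\sigma)\propto e^{-L_n(\sigma)}\pi(d\sigma)$ is almost surely well defined, since $Q\ll\nu$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Fix a measurable set $A$ with $Q(A)>0$, and let $Q_A=Q(\cdot\mid A)$. We use the pseudo-distance $D$ defined by
$$D(\sigma,\tau)^4=Q_A\Big(\big(f_\sigma-f_\tau-Q_A(f_\sigma-f_\tau)\big)^4\Big).$$
Let $M(\varepsilon)$ be the least size of a measurable partition $(\Theta_j)$ of $\Theta$ for which there are measurable functions $\omega_j$ with $Q_A(\omega_j)\le\varepsilon$ and $|f_\sigma-f_\tau|\le\omega_j$ on $A$ for all $\sigma,\tau\in\Theta_j$. Our general assumptions are the following.

**1** There is $B>0$ such that $|f_\sigma-f_\tau|\le B$ on $A$ for all $\sigma,\tau\in\Theta$.

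**2** There is $K>0$ such that $M(\varepsilon)\le\varepsilon^{-K}$ for all small $\varepsilon$.

**3** A measurable maximum likelihood estimate $\theta_n$ exists, and for some $t>0$, with probability tending to one,
$$\pi\big(\{\sigma: L_n(\sigma)\le L_n(\theta_n)+t\log n\}\big)\ge n^{-t}.$$

For a bounded model one takes $Q(A)=1$. For an unbounded model, 1) and 2) require nothing outside $A$, not even integrability. Assumption 3) plays the role of the fourth assumption of Abraham and Cadre (2008).

We shall use an elementary bound. If $\omega_1,\dots,\omega_M$ take values in $[0,1]$ and $nQ(\omega_j)\le m$ for all $j$, then $e^\omega\le1+2\omega$ gives
$$E\exp\Big(\max_j\sum_{i=1}^n\omega_j(x_i)\Big)\le Me^{2m}.\tag{1}$$

Suppose for instance that $\Theta$ is a convex body of $\mathbb R^d$, that 1) holds with $Q(A)=1$, and that for some $a>0$ and all $\sigma,r$,
$$Q\Big(\sup_{\|\tau-\sigma\|\le r}|f_\tau-f_\sigma|\Big)\le Cr^a.$$
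Then 2) holds. So does 3), if $\theta_n$ exists and $\pi$ has a density bounded away from zero. Indeed, $\Theta$ is covered by $O(n^{d/a})$ balls of radius $n^{-1/a}$ centered in $\Theta$. Each has prior mass at least $cn^{-d/a}$, and by (1) the largest oscillation of $L_n$ on these balls is at most $C\log n$ with probability tending to one.

Section 4 concerns two-regime models. There $\sigma=(\gamma,\alpha)$ ranges over a product $\Theta=\Gamma\times\Lambda$ of convex bodies, with $\Gamma\subset\mathbb R^d$. We take $Q(A)=1$ and assume:

**4** a) $f_\sigma=\varphi_\alpha+a_\alpha1_{C_\gamma}$ on $A$, where $\varphi_\alpha(x)$ and $a_\alpha(x)$ are bounded, and Lipschitz in $\alpha$, uniformly in $x\in A$;

b) the set $E(\gamma,r)=\bigcup_{\gamma'\in\Gamma,\ \|\gamma'-\gamma\|\le r}(C_\gamma\triangle C_{\gamma'})$ is measurable and $Q(E(\gamma,r))\le Cr$, for all $\gamma$ and $r$;

c) $D(\sigma,\sigma')^4\ge c\,(\|\gamma-\gamma'\|+\|\alpha-\alpha'\|^4)$ for all $\sigma,\sigma'$;

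d) $\pi$ has a Lebesgue density that is bounded and bounded away from zero.

*Example.* Let $x=(z,y)$, and take the Gaussian regression model $f_\sigma(x)=(y-m_\sigma(z))^2/2+\text{const}$, with $m_\sigma$ uniformly bounded. Suppose that under $Q$ the response $y$ is bounded and $\mathrm{Var}(y\mid z)\ge v>0$. The true regression function is otherwise arbitrary. Jensen's inequality, conditionally on $z$, gives
$$D(\sigma,\tau)^4\ge v^2\,Q\big((m_\sigma-m_\tau)^4\big).\tag{2}$$
For change-plane regression, let $z$ have a density bounded above and away from zero on $[-1,1]^d$, and let
$$C_\gamma=\{z_d\le\gamma_1z_1+\dots+\gamma_{d-1}z_{d-1}+\gamma_d\},\qquad\|\gamma\|\le 1/(2d).$$
Let $m_\sigma$ equal $\alpha_1$ on $C_\gamma$ and $\alpha_2$ elsewhere, with $\alpha_1-\alpha_2\ge c_0>0$ on $\Lambda$. Then 4a) and 4b) are clear. The difference $m_\sigma-m_{\sigma'}$ equals $\alpha_1-\alpha_1'$ when $z_d<-1/2$ and $\alpha_2-\alpha_2'$ when $z_d>1/2$. Its modulus is at least $c_0-\|\alpha-\alpha'\|$ on $C_\gamma\triangle C_{\gamma'}$, a set of mass at least $c\|\gamma-\gamma'\|$. Hence (2) yields 4c).

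## 3. Concentration properties without regularity

### 3.1 Growth of the likelihood around its maximum

The first theorem takes the place of Taylor's formula and of the positivity of the Hessian. It allows an arbitrary deterministic penalty.

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume 1) with $Q(A)=1$, and let $H\ge1$ satisfy $\log M(BH/n)\le H$. Let $b:\Theta\to\mathbb R$ be bounded below, and put*
$$e(\sigma)=L_n(\sigma)+b(\sigma)-\inf_\Theta(L_n+b).$$
*Then for every $\delta\in(0,1)$, outside an event of probability at most $\delta$, one has for all $\sigma,\tau\in\Theta$:*
$$D(\sigma,\tau)^2\le\frac{CBH}{\delta\sqrt n}\Big(e(\sigma)+e(\tau)+BH^{3/2}+B\log\frac1\delta\Big).$$

The proof rests on three lemmas. The first one explains why the norm is that of $L^4$.

**Lemma 1** *Let $g_1,\dots,g_M$ be bounded measurable functions with $|g_j-g_k|\le2$, and let $H\ge\max(1,\log M)$. There are real numbers $\psi_j$ and functions $v_j$ with $\|v_j\|_2\le\sqrt{2H}$ such that, for all $j,k$,*
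$$\psi_k-\psi_j\ge Q\big(v_j(g_k-g_j)\big)+\tfrac12\|g_k-g_j\|_4^2.$$

**Proof** Let $\mathcal K$ be the convex hull of the $g_j$ in $L^2(Q)$, and let $\bar g$ be their average. For $g\in\mathcal K$, define
$$U(g)=\min\Big\{\sum_jw_j\log(Mw_j):\ w\text{ a probability vector},\ \sum_jw_jg_j=g\Big\}.$$
Then $0\le U\le H$ and $U(\bar g)=0$. By Pinsker's inequality, $w\mapsto\sum w_j\log(Mw_j)$ is $1$-strongly convex for the $\ell^1$ norm. Moreover, $\|\sum(w_j-w_j')g_j\|_\infty\le\sum|w_j-w_j'|$ for probability vectors $w,w'$. Hence, for $\lambda\in[0,1]$,
$$U(\lambda g+(1-\lambda)g')\le\lambda U(g)+(1-\lambda)U(g')-\tfrac12\lambda(1-\lambda)\|g-g'\|_\infty^2.\tag{3}$$

A path is a continuous map $p:[0,\infty)\to\mathcal K$ with finitely many affine pieces, equal to $\bar g$ for large $t$. Define
$$\Psi(g)=\inf_{p:\ p_0=g}\int_0^\infty\Big(U(p_t)+\tfrac12\|\dot p_t\|_2^2\Big)dt.$$
Travelling along the segment from $g$ to $g'$ at speed $\sqrt{2H}$ costs at most $\sqrt{2H}\|g-g'\|_2$. So $\Psi$ is finite and $\sqrt{2H}$-Lipschitz for $\|\cdot\|_2$.

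Let $p,p'$ be paths starting from $g,g'$, and let $d_t=p_t-p_t'$. Since $d_0^2=-2\int_0^\infty d_t\dot d_t\,dt$, we have
$$\|g-g'\|_4^2=\|d_0^2\|_2\le2\int_0^\infty\|d_t\|_\infty\|\dot d_t\|_2\,dt\le\int_0^\infty\big(\|d_t\|_\infty^2+\|\dot d_t\|_2^2\big)dt.$$
By (3) and the corresponding identity for $\frac12\|\cdot\|_2^2$, the cost of $\lambda p+(1-\lambda)p'$ falls below the weighted mean of the two costs by at least $\frac12\lambda(1-\lambda)$ times the last integral. Therefore
$$\Psi(\lambda g+(1-\lambda)g')\le\lambda\Psi(g)+(1-\lambda)\Psi(g')-\tfrac12\lambda(1-\lambda)\|g-g'\|_4^2.\tag{4}$$

The function $h\mapsto\inf_{g\in\mathcal K}\{\Psi(g)+\sqrt{2H}\|h-g\|_2\}$ is a convex $\sqrt{2H}$-Lipschitz extension of $\Psi$ to the linear span of $\mathcal K$. Let $v_j$ be a subgradient of this extension at $g_j$, and let $\psi_j=\Psi(g_j)$. By (4),
$$\lambda Q\big(v_j(g_k-g_j)\big)\le\lambda(\psi_k-\psi_j)-\tfrac12\lambda(1-\lambda)\|g_k-g_j\|_4^2.$$
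Divide by $\lambda$ and let $\lambda\to0$. □

We next describe how the sample is perturbed. For a measurable $u:\mathcal X\to[-1/4,1/4]$, let $\bar u=u-Q(u)$ and
$$K_u(x,dy)=(u(y)-u(x))_+\,Q(dy)+\Big(1-\int(u-u(x))_+\,dQ\Big)\delta_x(dy).$$
This kernel either leaves a point unchanged or moves it to a place where $u$ is strictly larger. By symmetry, for bounded $g$,
$$\iint(g(y)-g(x))(u(y)-u(x))_+\,Q(dx)Q(dy)=Q(\bar ug).\tag{5}$$
Thus $K_u$ sends $Q$ to the law with $Q$-density $1+\bar u$.

**Lemma 2** *For $j=1,\dots,M$, let $u_j:\mathcal X\to[-1/4,1/4]$ and $w_j,T_j:\mathcal X^n\to(0,\infty)$ be measurable, with $\sum_jw_j=1$ and $\sum_j1/T_j\le1$. Draw $X$ from $Q^{\otimes n}$, then $J$ with probabilities $w_j(X)$, and then $Y_1,\dots,Y_n$ independently from the laws $K_{u_J}(X_i,\cdot)$. Put*
$$V=\log\big(w_J(X)T_J(Y)\big)+\sum_{i=1}^n\bar u_J(Y_i).$$
*Then $Q^{\otimes n}(\min_jT_j>2M)\le2(1-Ee^{-V})$.*

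**Proof** The factor $w_J(X)$ cancels when we sum over the values of $J$. Using (5) and $(1+\bar u)e^{-\bar u}\le1$, we get
$$Ee^{-V}=\sum_j\int\frac1{T_j(y)}\prod_{i=1}^n(1+\bar u_j(y_i))e^{-\bar u_j(y_i)}\,Q^{\otimes n}(dy)\le\int\sum_j\frac1{T_j}\,dQ^{\otimes n}.$$
The last integrand is at most $1$, and it is less than $1/2$ when $\min_jT_j>2M$. □

**Lemma 3** *In the setting of Lemma 1, suppose that $Q(g_j)=0$ for all $j$. Let $S_j(x)=\sum_ig_j(x_i)+b_j$, where the $b_j$ are arbitrary real numbers. For $\delta\in(0,1)$, with $Q^{\otimes n}$-probability at least $1-\delta$, there is $j$ such that for all $k$,*
$$S_j-S_k\ge\frac{\delta\sqrt n}{160H}\|g_k-g_j\|_4^2-20H^{3/2}.$$

**Proof** Write $\Delta_{jk}=g_k-g_j$, and set
$$\eta=\frac\delta{40},\quad\varepsilon=\frac{\eta}{H\sqrt n},\quad\ell=\frac\eta H,\quad s=\varepsilon\sqrt{2H},\quad\beta=\frac1{8\sqrt{2H}},\quad\kappa=\frac{n\varepsilon}4.$$
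Note that $ns^2=2\eta\ell$. Take $\psi_j,v_j$ from Lemma 1, and let $u_j$ be $\varepsilon v_j$ truncated to $[-\ell,\ell]$. Then $\|u_j\|_2\le s$. Since $(|t|-\ell)_+\le t^2/(4\ell)$, we also have $nQ(|\varepsilon v_j-u_j|)\le\eta/2$. Lemma 1 thus gives
$$nQ(u_j\Delta_{jk})+2\kappa\|\Delta_{jk}\|_4^2\le n\varepsilon(\psi_k-\psi_j)+\eta.\tag{6}$$

We apply Lemma 2 with
$$w_j(x)\propto\exp\{\beta(S_j(x)+n\varepsilon\psi_j)\},\qquad T_j(y)=\sum_k\exp\{\beta(S_k(y)-S_j(y)+\kappa\|\Delta_{jk}\|_4^2)\}.$$
The condition $\sum_j1/T_j\le1$ holds because $1/T_j\le e^{\beta S_j}/\sum_ke^{\beta S_k}$. We shall show that $EV\le20\eta$.

We need a maximal inequality. Consider at most $e^{2H}$ functions $\zeta$ with $|\zeta|\le2\ell$ and $Q(\zeta^2)\le2s^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each satisfies $\log Q(\exp\{(\zeta-Q(\zeta))/(4\ell)\})\le s^2/(8\ell^2)$. Hence
$$E\max_\zeta\sum_{i=1}^n\big(\zeta(X_i)-Q(\zeta)\big)\le4\ell\Big(2H+\frac{ns^2}{8\ell^2}\Big)=9\eta.\tag{7}$$

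*The first term of $V$.* Define
$$m_{jk}(x)=\int\big(e^{\beta(\Delta_{jk}(y)-\Delta_{jk}(x))}-1\big)(u_j(y)-u_j(x))_+\,Q(dy).$$
The exponent has modulus at most $4\beta<1/2$. So $|m_{jk}(x)|\le\int|u_j-u_j(x)|\,dQ$, and (7) applies to the functions $m_{jk}$. Let $Z$ be the corresponding maximum, so that $EZ\le9\eta$.

Since $\Delta_{jk}$ is centered, the fourth moment of $\Delta_{jk}(y)-\Delta_{jk}(x)$ under $Q\otimes Q$ is at most $8\|\Delta_{jk}\|_4^4$. By symmetry and the Cauchy-Schwarz inequality,
$$\iint(\Delta_{jk}(y)-\Delta_{jk}(x))^2(u_j(y)-u_j(x))_+\,Q(dx)Q(dy)\le\tfrac12\sqrt8\,\|\Delta_{jk}\|_4^2\,\sqrt2\,s=2s\|\Delta_{jk}\|_4^2.$$
We have $2n\beta s=\kappa$. Using $e^z-1\le z+z^2$, (5) and (6), we obtain
$$nQ(m_{jk})\le\beta\big(nQ(u_j\Delta_{jk})+\kappa\|\Delta_{jk}\|_4^2\big)\le\beta\big(n\varepsilon(\psi_k-\psi_j)+\eta-\kappa\|\Delta_{jk}\|_4^2\big).$$
Given $X$ and $J=j$, the variable $\exp\{\beta\sum_i(\Delta_{jk}(Y_i)-\Delta_{jk}(X_i))\}$ has mean $\prod_i(1+m_{jk}(X_i))\le\exp\{nQ(m_{jk})+Z\}$. Therefore
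$$E[T_J(Y)\mid X,J=j]\le e^{\eta+Z}\sum_ke^{\beta(S_k(X)-S_j(X)+n\varepsilon(\psi_k-\psi_j))}=\frac{e^{\eta+Z}}{w_j(X)}.$$
Jensen's inequality gives $E\log(w_J(X)T_J(Y))\le10\eta$.

*The second term of $V$.* Let $\zeta_j(x)=\int\bar u_j(y)K_{u_j}(x,dy)$. Then $|\zeta_j|\le2\ell$, $Q(\zeta_j)=Q(\bar u_j^2)\le s^2$, and $Q(\zeta_j^2)\le Q(\bar u_j^2(1+\bar u_j))\le2s^2$. By (7),
$$E\sum_i\bar u_J(Y_i)=E\sum_i\zeta_J(X_i)\le ns^2+9\eta\le10\eta.$$

Thus $1-Ee^{-V}\le EV\le20\eta$. By Lemma 2, with probability at least $1-\delta$ there is $j$ with $T_j\le2M$. Each term of $T_j$ is then at most $2M$. This proves the lemma, because $\beta^{-1}\log(2M)\le20H^{3/2}$. □

**Proof of Theorem 1** We may replace $\mathcal X$ by $A$ and, after dividing $f$ and $b$ by $B$, assume that $B=1$. Take a partition into at most $e^H$ cells $\Theta_j$, with $\omega_j\le1$ and $nQ(\omega_j)\le H$. Choose $\sigma_j\in\Theta_j$. By (1), with probability at least $1-\delta/2$, the oscillation of $L_n$ on every cell is at most $\Omega=3H+\log(2/\delta)$.

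Let $g_j=f_{\sigma_1}-f_{\sigma_j}-Q(f_{\sigma_1}-f_{\sigma_j})$. The variables
$$S_j=L_n(\sigma_1)-L_n(\sigma_j)-\inf_{\Theta_j}b$$
have the form required by Lemma 3, and $\|g_k-g_j\|_4=D(\sigma_k,\sigma_j)$. Apply that lemma with $\delta/2$, let $j$ be the index it provides, and put $\kappa=\delta\sqrt n/(320H)$. With probability at least $1-\delta$, for every $k$ and every $\sigma\in\Theta_k$,
$$e(\sigma)\ge S_j-S_k-2\Omega\ge\kappa D(\sigma_k,\sigma_j)^2-20H^{3/2}-2\Omega.$$
Moreover, $D(\sigma,\sigma_k)\le2\|\omega_k\|_4\le2(H/n)^{1/4}$, so $\kappa D(\sigma,\sigma_k)^2\le1$. Hence
$$\tfrac12\kappa D(\sigma,\sigma_j)^2\le e(\sigma)+20H^{3/2}+2\Omega+1.$$
The same bound holds for $\tau$, and the triangle inequality concludes the proof. □

### 3.2 Posterior concentration around a data-dependent point

**Theorem 2** *Assume 1) and 2).*

*i) For every prior $\pi$, there are statistics $\tilde\theta_n$ such that, for all $r>0$ and all $k_n\to\infty$,*
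$$Q^{\otimes n}\Big(\pi_n\Big(\Big\{\sigma:\ D(\sigma,\tilde\theta_n)^4>k_n\frac{(\log n)^5}n\Big\}\Big)>n^{-r}\Big)\to0.$$

*ii) If 3) also holds, one can take $\tilde\theta_n=\theta_n$.*

**Proof** Write $L_n=L^{\rm in}+L^{\rm out}$, according to whether the observations fall in $A$. Condition on the set of indices with $x_i\notin A$ and on the values of these observations. The remaining $n'$ observations are i.i.d. with law $Q_A$, and $n'\ge nQ(A)/2$ with probability tending to one.

Fix a partition $(\Theta_j)$ into at most $n^K$ cells with $Q_A(\omega_j)\le1/n$. For large $n$, Theorem 1 applies to $L^{\rm in}$ with $H=K\log n$, and with any penalty $b$ determined by the conditioning. For fixed $k$ and $\delta$, it shows that, with conditional probability at least $1-\delta$,
$$e(\sigma)\le k\log n\ \text{ and }\ e(\tau)\le k\log n\quad\Longrightarrow\quad D(\sigma,\tau)^4\le\frac{C(\log n)^5}{\delta^2n}.\tag{8}$$
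Since $\delta$ is arbitrary, it suffices to choose $b$ and $k$ so that, with probability tending to one, the set $\{e\le k\log n\}$ contains the center and has posterior mass at least $1-n^{-r}$.

i) Discard the cells of prior mass zero, and put $b=-\log\int_{\Theta_j}e^{-L^{\rm out}}d\pi$ on $\Theta_j$. Let $\tilde\theta_n$ be a fixed representative of a cell of largest posterior mass. By (1), with probability tending to one, $L^{\rm in}$ oscillates by at most $C\log n$ on every cell. On that event,
$$e(\sigma)\le C\log n-\log\pi_n(\Theta_j)\quad\text{for }\sigma\in\Theta_j.$$
The cells with $\pi_n(\Theta_j)\ge n^{-K-r}$ include that of $\tilde\theta_n$ and carry a mass of at least $1-n^{-r}$. So $k=C+K+r$ is suitable.

ii) Take $b=L^{\rm out}$, which is bounded below because $\theta_n$ exists. Then $e(\theta_n)=0$. On the event in 3), we have $\pi_n(e>k\log n)\le n^{2t-k}$. So $k=2t+r$ is suitable. □

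As an illustration, take the bounded regression setting of (2), under 1)–3). Fix $a>0$. With probability tending to one, a posterior draw of the regression function is within $a$ of the least squares fit, except on a set of covariates of mass at most $k_n(\log n)^5/(v^2a^4n)$. No identifiability is needed. This applies, for instance, to sums of regression trees of fixed shapes with bounded leaf values, when the covariates have bounded marginal densities and the prior density is bounded away from zero on a box of parameters.

### 3.3 Optimality

Let $D_p$ be defined like $D$, with $L^p$ in place of $L^4$. Under 1), we have $D_p\le D$ for $p\le4$, and $D_p^p\le(2B)^{p-4}D^4$ for $p>4$. Theorem 2 thus gives the rate $n^{-1/\max(p,4)}$ for $D_p$, up to logarithms. The next result shows that this exponent is optimal for every $p$. It also shows that the factor $H/(\delta\sqrt n)$ in Theorem 1 is optimal.

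**Proposition 1** *Let $1\le p<\infty$.*

*i) There is a model satisfying 1)–3) with $Q(A)=1$ in which the largest posterior mass of a $D_p$-ball of radius $o(n^{-1/4})$ tends to zero in probability.*

*ii) There is such a model in which the same holds for the radius $n^{-1/p-\varepsilon}$, for every $\varepsilon>0$.*

*iii) For every integer $H\ge2$ and every $\delta\le1/2$, there is a model with $B=1$ and at most $e^H$ elements for which Theorem 1, with $C$ replaced by $1/4$, fails for all large $n$.*

**Proof** In i) and ii), let $Q=\nu$ and $\pi$ be uniform on the circle, parametrized by $[0,2\pi]$. Assumptions 1)–3) follow from the discussion after (1).

i) Let $h_\sigma(x)\propto e^{\cos(x-\sigma)}$. Then $D_p(\sigma,\tau)$ is proportional to $|e^{i\sigma}-e^{i\tau}|$. The posterior density is proportional to $e^{R_n\cos(\sigma-\theta_n)}$, where $R_n=|\sum_je^{ix_j}|=O_P(\sqrt n)$. It is therefore bounded by $C\sqrt{1+R_n}=O_P(n^{1/4})$.

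ii) Let $h_\sigma$ equal $3/2$ on the half circle starting at $\sigma$, and $1/2$ elsewhere. Then $D_p^p$ is proportional to arc length. The probability that some arc of length $1/n$ contains $k$ or more observations is at most $Cn/k!$. Hence the largest oscillation of $L_n$ on such an arc is $o_P(\log n)$, and the posterior density is bounded by $n^{1+o_P(1)}$. A ball of the stated radius is an arc of length $O(n^{-1-p\varepsilon})$.

iii) Let $Q=\nu$ be uniform on $\{1,\dots,H\}\times\{-1,1\}$. Let $h_\sigma(l,y)\propto e^{\sigma_ly/2}$ for $\sigma\in\{-1,1\}^H$, and take $b=0$. If $\sigma$ is obtained by flipping coordinate $l$ of $\theta_n$, then
$$D(\sigma,\theta_n)^2=H^{-1/2},\qquad e(\sigma)=\Big|\sum_{i:\,l_i=l}y_i\Big|.$$
Multiplied by $\sqrt{H/n}$, these $H$ sums converge to independent standard normal variables. Each limit has modulus at most $3\delta/H$ with probability at least $2\delta/H$. So, with limiting probability at least $1-e^{-2\delta}>\delta$, some flip has $e(\sigma)\le3\delta\sqrt n\,H^{-3/2}$. For this flip and $\tau=\theta_n$, the bound with $C=1/4$ is at most $\frac34H^{-1/2}+o(1)$. □

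## 4. Posterior expectations in two-regime models

Under 4) the likelihood attains its maximum, since the sets $C_\gamma$ split the sample in finitely many ways. Let $\theta_n=(\gamma_n,\alpha_n)$ be a measurable maximizer. We make no assumption on the Kullback-Leibler minimizers.

**Theorem 3** *Assume 4). For every $q>0$,*
$$\int_\Theta\|n(\gamma-\gamma_n)\|^q\,\pi_n(d\sigma)=O_P(1).$$
*Conversely, if $\varepsilon_n\to0$, then $\sup_{\gamma_0}\pi_n(\|\gamma-\gamma_0\|\le\varepsilon_n/n)\to0$ in probability.*

Theorem 1 controls distances larger than $n^{-1+1/100}$. We descend from there to $1/n$ by induction on the scale. Localization at one scale limits the entropy that matters at a smaller scale, and this removes the logarithm.

We replace $\mathcal X$ by $A$, and let $B$ bound both $|f_\sigma-f_\tau|$ and $|a_\alpha|$. Let $\Theta_n\subset\Theta$ be a product of minimal $n^{-3}$-nets of $\Gamma$ and $\Lambda$, so that $\log|\Theta_n|=O(\log n)$. Consider the sets $E(\gamma,n^{-3})$ with $\gamma$ in the net. By 4b), the probability that one of them contains $2d$ observations is at most $Cn^{3d}(Cn^{-2})^{2d}\to0$. Hence there is $C_1$ such that, with probability tending to one,
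$$|L_n(\sigma)-L_n(\sigma')|\le C_1\quad\text{whenever }\sigma\in\Theta,\ \sigma'\in\Theta_n,\ \|\sigma-\sigma'\|\le n^{-3}.\tag{9}$$
Together with 4d), this gives 3). Assumptions 1) and 2) follow from 4a) and 4b).

Partition $\Theta_n$ into nonempty *blocks* $I$, using lattice cubes of side $1/n$ for $\gamma$ and of side $n^{-1/5}$ for $\alpha$. Choose a point $(\gamma_I,\alpha_I)$ in each block. For $x\in\mathcal X^n$, put
$$\mathcal N_x(t)=\Big\{\sigma\in\Theta_n:\ L_x(\sigma)\le\min_{\Theta_n}L_x+t\Big\}.$$

From now on, $n$ is large, and $R,R'$ denote powers of $2$ in $[R_0,n^{1/20}]$, where $R_0$ is a large constant. The constants $c,C$ do not depend on $R$. Let $G_R$ be the set of samples $x$ such that any two points of $\mathcal N_x(R^{1/4})$ satisfy
$$n\|\gamma-\gamma'\|\le R\quad\text{and}\quad\|\alpha-\alpha'\|\le n^{-1/5}.$$
Let $G_R^*=\bigcap_{R'\ge R}G_{R'}$.

The next lemma says that, on $G^*_{R^5}$, choosing a nearly optimal block from the data costs only $\log R$ in a deviation bound.

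**Lemma 4** *Let $R\le n^{1/100}$. For each block $I$, let $K_I$ be a Markov kernel, and let $E_I$ denote expectation under $Q(dx)K_I(x,dy)$. Let $z_I(x,y)$ satisfy $|z_I|\le1$ and $nE_I|z_I|\le R$. Let $X$ have law $Q^{\otimes n}$ and let $\hat I$ be any random block. Given $(X,\hat I)$, draw the $Y_i$ independently from $K_{\hat I}(X_i,\cdot)$. Let $\mathcal E$ be the event that $X\in G^*_{R^5}$ and $\hat I$ meets $\mathcal N_X(R)$. Then, for all $s>0$,*
$$P\Big(\mathcal E,\ \sum_{i=1}^nz_{\hat I}(X_i,Y_i)>nE_{\hat I}(z_{\hat I}+z_{\hat I}^2)+C\log R+s\Big)\le e^{-s}.$$

**Proof** Put
$$e_I(x)=\min_IL_x-\min_{\Theta_n}L_x,\qquad\mu_I=\frac{e^{-e_I/R}}{\sum_{I'}e^{-e_{I'}/R}}.$$
On $G^*_{R^5}$, for every $t>0$, at most $(R+t)^C$ blocks meet $\mathcal N_x(t)$. If $t^4\le n^{1/20}/2$, this follows from $G_{R'}$, where $R'$ is the least power of $2$ not smaller than $\max(R^5,t^4)$. Otherwise it follows from $|\Theta_n|\le n^C$. Hence
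$$\sum_Ie^{-e_I/R}=\int_0^\infty\#\{I:e_I\le Rt\}\,e^{-t}dt\le R^C,$$
and so $\mu_{\hat I}(X)\ge R^{-C}$ on $\mathcal E$.

The function $\rho_I(x)=\int e^{z_I(x,y)}K_I(x,dy)/E_Ie^{z_I}$ is a $Q$-density with $Q(|\rho_I-1|)\le CR/n$. If $g>0$ satisfies $\sup g\le e^{4B/R}\inf g$, then
$$Q(g\rho_I)-Q(g)=Q\big((g-\inf g)(\rho_I-1)\big)\le\frac CnQ(g).$$
Changing one observation changes each $e_I$ by at most $2B$, and hence changes $\mu_I$ by a factor of at most $e^{4B/R}$. This property is preserved when other coordinates are integrated out. Applying the last inequality to one coordinate at a time gives
$$E\Big[\mu_I(X)\prod_i\rho_I(X_i)\Big]\le C\,E\mu_I(X).$$
Consequently,
$$E\Big[1_{\mathcal E}\frac{\exp\sum_iz_{\hat I}(X_i,Y_i)}{(E_{\hat I}e^{z_{\hat I}})^n}\Big]=E\Big[1_{\mathcal E}\prod_i\rho_{\hat I}(X_i)\Big]\le R^C\sum_IE\Big[\mu_I(X)\prod_i\rho_I(X_i)\Big]\le CR^C.$$
Markov's inequality and $\log E_Ie^{z_I}\le E_I(z_I+z_I^2)$ finish the proof. □

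**Lemma 5** *For $R_0\le R\le n^{1/20}$, the complement of $G_R^*$ has $Q^{\otimes n}$-probability at most $CR^{-1/8}$.*

**Proof** Let $p(R)$ be the probability of the complement of $G_R$. It suffices to prove that $p(R)\le CR^{-1/8}$.

Suppose first that $R>n^{1/100}$. Apply Theorem 1 to $\Theta_n$, with $H=O(\log n)$, $b=0$ and $\delta=R^{-1/8}$. It gives $nD^4\le C(\log n)^2R^{3/4}$ on $\mathcal N_x(R^{1/4})$. By 4c), $p(R)\le R^{-1/8}$.

For $R\le n^{1/100}$, we shall prove that
$$p(R)\le3\sum_{R'\ge R^5}p(R')+C_2R^{-1/8},\tag{10}$$
with $C_2\ge1$. Since $\sum_{R'\ge R^5}R'^{-1/8}\le13R^{-5/8}$, downward induction then gives $p(R)\le2C_2R^{-1/8}$, provided $R_0\ge78^2$.

*Step 1: the perturbation.* For each block $I$, put $O_I=E(\gamma_I,2R^5/n)$ and $s_I=a_{\alpha_I}(1-2\cdot1_{C_{\gamma_I}})$. Define
$$u_I=R^{-2/3}\,\mathrm{sign}(s_I)\,1_{E(\gamma_I,1/n)^c}\sum_{l\ge0:\ 2^l\le2R^4}2^{-l}\,1_{E(\gamma_I,2^lR/n)}.$$
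This function vanishes outside $O_I$. By 4b) and Minkowski's inequality,
$$|u_I|\le2R^{-2/3},\qquad nQ(|u_I|)\le CR^{1/3}\log R,\qquad nQ(u_I^2)\le CR^{-1/3}.\tag{11}$$

We use Lemma 2 with index set $\Theta_n$ and with $u_\sigma=u_I$ for $\sigma\in I$. Write $\gamma_\sigma$ for the first component of $\sigma$. With $\beta=(\log n)^2$, take $w_\sigma(x)\propto e^{-\beta L_x(\sigma)}$ and
$$T_\sigma(y)=\sum_{\tau\in\Theta_n}\exp\big\{\beta\big(L_y(\sigma)-L_y(\tau)+(R^{1/4}+1)1_{\{n\|\gamma_\tau-\gamma_\sigma\|>R/2\}}\big)\big\}.$$
Let $\hat I$ be the block of $J$. Let $\mathcal E_0$ be the event that $X\in G^*_{R^5}$ and $J\in\mathcal N_X(1)$. Then
$$P(\mathcal E_0^c)\le\sum_{R'\ge R^5}p(R')+|\Theta_n|e^{-\beta}.$$

Call $I'$ a *competitor* of $I$ if
$$R/4\le n\|\gamma_I-\gamma_{I'}\|\le2R^5\quad\text{and}\quad\|\alpha_I-\alpha_{I'}\|\le3n^{-1/5}.$$
Each block has at most $CR^{5d}$ competitors. For such a pair, let
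$$F=(C_{\gamma_I}\triangle C_{\gamma_{I'}})\setminus\big(E(\gamma_I,1/n)\cup E(\gamma_{I'},1/n)\big).$$
Then $F\subset C_{\gamma_\sigma}\triangle C_{\gamma_\tau}$ for all $\sigma\in I$ and $\tau\in I'$. Define
$$g_{II'}(x,y)=1_{\{x\notin O_I,\ u_I(y)>0\}}\,(|a_{\alpha_I}|1_F)(y)+1_{\{y\notin O_I,\ u_I(x)<0\}}\,(|a_{\alpha_I}|1_F)(x).$$

Let $r=n\|\gamma_I-\gamma_{I'}\|$. By 4c) with $\alpha=\alpha'=\alpha_I$, and by 4b), we have $nQ(|a_{\alpha_I}|1_F)\ge cr-C\ge cr/2$. On $F\cap\{a_{\alpha_I}\ne0\}$, we have $|u_I|\ge R^{1/3}/(4r)$. Hence, with $K_I=K_{u_I}$,
$$nE_Ig_{II'}=Q(O_I^c)\,nQ(|u_Ia_{\alpha_I}|1_F)\ge cR^{1/3}.\tag{12}$$

*Step 2: four estimates.* On $\mathcal E_0$, except on an event of probability at most $C/R$, the following statements hold.

(a) At most $R$ observations are moved.

(b) $\sum_i\bar u_{\hat I}(Y_i)\le R^{-1/8}$.

(c) $\sum_ig_{\hat II'}(X_i,Y_i)\ge R^{1/4}+1$ for every competitor $I'$ of $\hat I$.

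(d) No observation is moved from $O_{\hat I}$ to $O_{\hat I}$.

The first three follow from Lemma 4, whose conditions hold by (11).

For (a), take $z_I=1_{\{u_I(y)>u_I(x)\}}$ and $s=\log R$. Here $E_Iz_I\le Q(|u_I|)$.

For (b), take $z_I=R^{1/6}\bar u_I(y)$ and $s=\log R$. Then $nE_I(z_I+z_I^2)\le C$, so the sum in (b) is at most $CR^{-1/6}\log R$.

For (c), enumerate the competitors of each block. For a given $l$, take $z_I=-g_{II'}/(2B)$, where $I'$ is the $l$-th competitor of $I$, and take $z_I=0$ if there is none. Then $z_I+z_I^2\le z_I/2$. Take $s=(5d+1)\log R$ and a union bound over $l$. By (12), all the sums in (c) are at least $cR^{1/3}-C\log R$.

For (d), inequality (1) gives $E\max_I\#\{i:X_i\in O_I\}\le C(R^5+\log n)$. Given $(X,J)$, each observation is moved into $O_{\hat I}$ with probability at most $Q(O_{\hat I})\le CR^5/n$. The product of these two bounds is less than $1/R$.

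*Step 3: conclusion.* Assume $\mathcal E_0$ and (a)–(d), and write $I=\hat I$. Let $\tau\in\mathcal N_X(R^{5/4})$. Since $X\in G_{R^5}$, the set $C_{\gamma_\tau}\triangle C_{\gamma_J}$ is contained in $O_I$. By 4a), uniformly outside $E(\gamma_I,1/n)$,
$$f_\tau-f_J=s_I\,1_{C_{\gamma_\tau}\triangle C_{\gamma_J}}+O(n^{-1/5}).$$
By (d), a move from $x$ to $y$ has either $x\notin O_I$ and $u_I(y)>0$, or $y\notin O_I$ and $u_I(x)<0$. In both cases it changes $L(\tau)-L(J)$ by a nonnegative amount, up to an error $O(n^{-1/5})$.

If $n\|\gamma_\tau-\gamma_J\|>R/2$, the block $I'$ of $\tau$ is a competitor of $I$, and that amount is at least $g_{II'}(x,y)$. By (a) and (c),
$$L_Y(\tau)-L_Y(J)\ge L_X(\tau)-L_X(J)+(R^{1/4}+1)1_{\{n\|\gamma_\tau-\gamma_J\|>R/2\}}-CRn^{-1/5}.$$
For $\tau\notin\mathcal N_X(R^{5/4})$, (a) gives
$$L_Y(\tau)-L_Y(J)\ge R^{5/4}-1-2BR\ge R^{1/4}+2.$$
Summing over $\tau$, we obtain
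$$w_J(X)T_J(Y)\le\exp(C\beta Rn^{-1/5})+|\Theta_n|e^{-\beta}\le1+1/R.$$
With (b), this gives $V\le2R^{-1/8}$. Hence $1-Ee^{-V}\le\sum_{R'\ge R^5}p(R')+CR^{-1/8}$.

By Lemma 2, outside a set of samples $x$ of at most twice this probability, some $\sigma$ has $T_\sigma(x)\le2|\Theta_n|<e^\beta$. Every $\tau$ with $n\|\gamma_\tau-\gamma_\sigma\|>R/2$ then satisfies $L_x(\tau)>L_x(\sigma)+R^{1/4}$. This is the condition on $\gamma$ in $G_R$. The condition on $\alpha$ holds on $G_{R^5}$, and (10) follows. □

**Proof of Theorem 3** Let
$$U_n=\{\sigma\in\Theta:\ n\|\gamma-\gamma_n\|\le(\log n)^6,\ \|\alpha-\alpha_n\|\le n^{-1/5}\}.$$
By Theorem 2 ii) and 4c), $\pi_n(U_n^c)\le n^{-q-1}$ with probability tending to one. Since $\Gamma$ is bounded, it suffices to study $\pi_n(\cdot\mid U_n)$.

Write $z=n(\gamma-\gamma_n)$ and $F_n(z)=L_n(\gamma,\alpha_n)-L_n(\theta_n)\ge0$. By (1) and 4b), with probability tending to one, each set $E(\gamma_I,2(\log n)^6/n)$ contains at most $C(\log n)^6$ observations. By 4a), we then have, uniformly on $U_n$,
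$$L_n(\gamma,\alpha)=L_n(\gamma_n,\alpha)+F_n(z)+O\big(n^{-1/5}(\log n)^6\big).$$
The set $U_n$ is a product. By 4d), the density of $z$ under $\pi_n(\cdot\mid U_n)$ is therefore at most
$$Ce^{-F_n(z)}\Big/\int e^{-F_n(z')}dz',\tag{13}$$
where $z$ and $z'$ range over $\{\|z\|\le(\log n)^6,\ \gamma_n+z/n\in\Gamma\}$.

Fix a large $R\ge C_1$. Work on the event where $G_R^*$ and (9) hold, which has probability at least $1-CR^{-1/8}-o(1)$ by Lemma 5. The points of $\Theta_n$ nearest to $\theta_n$ and to $(\gamma,\alpha_n)$ both belong to $\mathcal N_x(F_n(z)+C_1)$. If $\|z\|\ge4R$, we may use $G_{R'}$ with $\|z\|/4\le R'\le\|z\|/2$. This yields
$$F_n(z)\ge(\|z\|/4)^{1/4}-C_1.\tag{14}$$

Now apply Lemma 4 with $K_I(x,\cdot)=\delta_x$, $z_I=1_{E(\gamma_I,3/n)}(x)$ and $s=\log R$. Take for $\hat I$ the block of the point of $\Theta_n$ nearest to $\theta_n$. Outside a further event of probability $1/R$, at most $C\log R$ observations lie in $E(\gamma_{\hat I},3/n)$. Hence $F_n(z)\le C\log R$ for $\|z\|\le1$. Since $\Gamma$ is a convex body, the denominator in (13) is at least $cR^{-C}$.

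Thus, with probability at least $1-CR^{-1/8}-o(1)$, the density of $z$ is at most $C(R)\exp\{-(\|z\|/4)^{1/4}\}$, where $C(R)$ does not depend on $n$. Since $R$ is arbitrary, both assertions follow. □

We conclude with the robustness problem of Abraham and Cadre (2004).

**Corollary 1** *Assume 4).*

*i) Fix $q,c_1,c_2>0$. Let $\mathcal L$ be a class of measurable losses on $\Gamma\times\Gamma$ such that $c_1\|a-\gamma\|^q\le l(a,\gamma)\le c_2\|a-\gamma\|^q$. Then any Bayes actions $d_n^l$ satisfy*
$$\sup_{l\in\mathcal L}\|d_n^l-\gamma_n\|=O_P(1/n).$$

*ii) Suppose that $n\|\gamma_n-\gamma^*\|\to\infty$ in probability for some point $\gamma^*$. Then the smallest credible ball centered at $\gamma_n$, of any fixed level less than one, contains $\gamma^*$ with probability tending to zero.*

**Proof** The posterior expected loss of $d_n^l$ is at most that of $\gamma_n$. Hence
$$\|d_n^l-\gamma_n\|^q\le2^q\Big(1+\frac{c_2}{c_1}\Big)\int\|\gamma-\gamma_n\|^q\,\pi_n(d\sigma),$$
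and i) follows from Theorem 3. By the same theorem, the radius of the ball in ii) is $O_P(1/n)$. □

The hypothesis of ii) holds whenever $n^{1/3}(\gamma_n-\gamma^*)$ has a continuous limit law, as for the split points studied by Banerjee and McKeague (2007). In that case all these Bayes actions agree to within $O_P(1/n)$, while their common distance from $\gamma^*$ is of order $n^{-1/3}$.
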